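# Summable Perturbations Can Destroy the Norm Convergence of Relaxed and Self-Adaptive CQ Algorithms for the Multiple-Sets Split Feasibility Problem

Claude

*Autonomous unpublished manuscript*

**Abstract:** Relaxed CQ algorithms for the Multiple-sets Split Feasibility Problem (MSSFP) keep their weak convergence under bounded perturbations. We ask whether they also keep norm convergence, as nonexpansive iterations do, and show that they need not. For every summable sequence $\{\lambda_k\}\subset(0,1]$, we construct a problem in a separable Hilbert space, with five sets and an inactive split constraint, on which these algorithms converge in norm from every initial point. After adding inertial terms controlled by $\lambda_k$, or perturbations of size $\lambda_k$ in one fixed direction, norm convergence fails on an open dense set of initial points. A second problem, with two sets and an active split constraint, shows that the self-adaptive step size alone produces the same failure. There all projections are exact, and the perturbations have a fixed direction and any summable polynomial decay.

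**Keywords:** multiple-sets split feasibility problem; CQ algorithm; bounded perturbation; inertial term; norm convergence

**MSC:** 47J25; 47H09; 90C25

## 1. Introduction

Let $A:\mathcal H_1\to\mathcal H_2$ be a bounded linear operator between real Hilbert spaces, and let $C_i\subset\mathcal H_1$ and $Q_j\subset\mathcal H_2$ be closed convex sets. The MSSFP [1] is the following problem.

$$\text{Find } z^*\in\bigcap_{i=0}^{t-1}C_i\ \text{ with }\ Az^*\in\bigcap_{j=1}^{r}Q_j.\tag{1}$$

For $t=r=1$, Byrne's CQ algorithm [2] is

$$z^{k+1}=P_C(z^k-\alpha\nabla f(z^k)),\qquad f(z)=\tfrac12\|(I-P_Q)Az\|^2,\quad 0<\alpha<2/\|A\|^2.\tag{2}$$

Two modifications of (2) have become standard. Yang [3] replaced the sets by half-spaces obtained from subgradients. López et al. [4] removed the dependence on $\|A\|$ by using the self-adaptive step size

$$\alpha_k=\frac{\rho_kf(z^k)}{\|\nabla f(z^k)\|^2},\qquad \inf_k\rho_k(4-\rho_k)>0.\tag{3}$$

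Wen et al. [5] used this rule in a cyclic method for the MSSFP.

In 2021, Li and Zhang [6] studied the perturbed relaxed algorithms

$$z^{k+1}=P_{C^k_{[k]}}\big(z^k-\alpha_k\nabla f_k(\bar z^k)+e^k\big),\qquad [k]=k\bmod t.\tag{4}$$

Here $C_i^k$ and $f_k$ are the relaxed versions of $C_i$ and $f$. Either $\bar z^k=z^k$ and $\alpha_k$ is self-adaptive, or $\bar z^k$ and $\alpha_k$ come from an Armijo line search. They obtained weak convergence when $\sum_k\|e^k\|<\infty$, and applied this to the inertial terms

$$e^k=\theta_k(z^k-z^{k-1}),\qquad\theta_k=\frac{\lambda_k}{\max\{1,\|z^k-z^{k-1}\|\}},\qquad\sum_k\lambda_k<\infty.\tag{5}$$

For nonexpansive iterations such as (2), more is true. Butnariu, Reich and Zaslavski [7] proved that if all exact orbits converge in norm, then so do all orbits with summable errors. Bargetz et al. [8] showed that the rate of convergence is essentially preserved as well. In 2026, Barshad and Censor [9] defined resilience through norm convergence and established it for string-averaging methods built from relaxed firmly nonexpansive operators.

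Subgradient projections and self-adaptive steps, however, are in general only quasi-nonexpansive. For such operators, results on norm convergence under perturbations use an additional compactness, interior point or regularity assumption; see [10–12]. This leads to the following question.

*Suppose that the unperturbed algorithm (4) converges in norm from every initial point. Must it still converge in norm after a bounded perturbation, such as (5), is added?*

We prove that the answer is no, and that each of the two modifications of (2) can cause the failure by itself.

- **Relaxation (Theorems 1, 3 and 5).** Given any summable $\{\lambda_k\}\subset(0,1]$, there is a problem with $t=5$ and $Q=\mathcal H_2$ on which every exact orbit converges in norm. Under (5), or under $e^k=\lambda_k\nu$ for a fixed unit vector $\nu$, norm convergence fails on an open dense set of initial points. Since $Q$ is inactive, no step size rule can prevent this.
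- **Self-adaptive step size (Theorems 2 and 4).** Given a compact range for $\rho_k$ in $(0,4)$, there is a problem with $t=2$ and $r=1$ on which the cyclic method with exact projections and step size (3) converges in norm from every point. Under $e^k=\delta(k+1)^{-p}\nu$, with any $\delta>0$ and $p>1$, norm convergence fails on an open dense set.

We know of no earlier example of this kind for either method. One ingredient is the slow rotation of an iterate through an orthonormal sequence. This idea is due to Genel and Lindenstrauss [13] and Hundal [14], and simpler versions appear in [15,16]. Those examples are nonexpansive, and their exact orbits already fail to converge in norm. Our new ingredient is a further constraint that stops the rotation for every exact orbit but is made ineffective by a very small perturbation.

Section 2 contains notation and a basic estimate. In Section 3, we construct the two problems and prove the norm convergence of the unperturbed algorithms. Section 4 treats bounded and inertial perturbations. Section 5 shows the same mechanism in the plane.

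## 2. Preliminaries

We write $\to$ and $\rightharpoonup$ for norm and weak convergence, and $S$ for the solution set of (1). Inequalities and positive parts in $\ell^2$ are taken coordinatewise. The unit vectors of $\ell^2$ are $b_1,b_2,\dots$, and $R_nx=\sum_{m>n}x_mb_m$.

For a closed convex cone $G$, let $G^\circ=\{\kappa\mid\langle\kappa,z\rangle\le0\ \text{for all } z\in G\}$. We use the following standard facts [17].

- The vector $z-P_Gz$ lies in $G^\circ$ and is orthogonal to $P_Gz$.
- Every subgradient of $\operatorname{dist}(\cdot,G)$ lies in $G^\circ$.
- The subgradient projection associated with $\operatorname{dist}(\cdot,G)$ is $P_G$.

As usual, a self-adaptive step is taken to be zero when the gradient vanishes.

**Definition 1** ([9]). *An algorithm $z^{k+1}=T_kz^k$ is bounded perturbation resilient in norm if the following implication holds. If all its orbits converge in norm to points of $S$, then so do all sequences $z^{k+1}=T_k(z^k+\lambda_k\nu_k)$ with $\lambda_k>0$, $\sum_k\lambda_k<\infty$ and $\{\nu_k\}$ bounded.*

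Part (ii) of the next lemma is the estimate of Alvarez and Attouch [18]. Throughout the paper, $z^{-1}=z^0$ and $v^k=z^k+e^k$.

**Lemma 1.** *Suppose that $0<c\le1$ and*

$$\|z^{k+1}\|^2+c\|z^{k+1}-v^k\|^2\le\|v^k\|^2,\qquad k\ge0.\tag{6}$$

*Then*

$$\|z^k\|\le M_0,\qquad\|v^k\|\le M_0,\qquad\sum_k\|z^{k+1}-z^k\|^2\le M_0^2\tag{7}$$

*in each of the following cases:*

(i) *$\|e^k\|\le\lambda_k$, $\Lambda=\sum_k\lambda_k<\infty$ and $M_0=3(\|z^0\|+\Lambda)/\sqrt c$;*

(ii) *$c=1$, $e^k=\theta(z^k-z^{k-1})$ with $0<\theta<1/3$, and $M_0=2\|z^0\|/\sqrt{1-3\theta}$. In this case also $\|z^k\|\le\|z^0\|$.*

**Proof.** (i) Put $R=\|z^0\|+\Lambda$. By (6), $\|z^k\|\le R$ and $\|v^k\|\le R$. Hence $\|v^k\|^2-\|z^k\|^2\le2R\lambda_k$, and summing (6) gives

$$c\sum_k\|z^{k+1}-v^k\|^2\le\|z^0\|^2+2R\Lambda\le2R^2.$$

Therefore $(\sum_k\|z^{k+1}-z^k\|^2)^{1/2}\le R\sqrt{2/c}+\Lambda\le M_0$.

(ii) Put $\Delta_k=\|z^k-z^{k-1}\|^2$. We have

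$$\|v^k\|^2=(1+\theta)\|z^k\|^2-\theta\|z^{k-1}\|^2+\theta(1+\theta)\Delta_k,$$

$$\|z^{k+1}-v^k\|^2\ge(1-\theta)\Delta_{k+1}-\theta(1-\theta)\Delta_k.$$

So $\Gamma_k=\|z^k\|^2-\theta\|z^{k-1}\|^2+2\theta\Delta_k$ satisfies $\Gamma_{k+1}\le\Gamma_k-(1-3\theta)\Delta_{k+1}$. From $\Gamma_k\le\Gamma_0=(1-\theta)\|z^0\|^2$, induction gives $\|z^k\|\le\|z^0\|$, and hence $\|v^k\|\le2\|z^0\|$. Finally, $\Gamma_k\ge-\theta\|z^0\|^2$ gives $(1-3\theta)\sum_k\Delta_k\le\|z^0\|^2$. □

## 3. Algorithms and Their Convergence

Both problems are posed in $\mathcal H=\mathbf R\times\ell^2\times\ell^2$. We write $z=(y,x,u)$, where $x=(x_n)_{n\ge1}$ and $u=(u_j)_{j\ge2}$, and we put $\nu=(1,0,0)$.

We first define two cones whose projections slowly rotate $x$ from $b_n$ to $b_{n+1}$. For $n\ge1$ and $2^n\le j<2^{n+1}$, let $\delta_j=\pi/2^{n+1}$, $\varphi_j=(j-2^n)\delta_j\in[0,\pi/2)$, and

$$w_j=\cos\varphi_j\,b_n+\sin\varphi_j\,b_{n+1},\qquad a_j=\sin\varphi_j\,b_n-\cos\varphi_j\,b_{n+1}.\tag{8}$$

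We call these indices $j$ the $n$-th block, and write $W_j=(0,w_j,0)$. Then

$$w_{2^n}=b_n,\qquad w_{j+1}=\cos\delta_j\,w_j-\sin\delta_j\,a_j,\qquad\langle a_i,w_j\rangle\le0\quad(i\le j).\tag{9}$$

Indeed, the last inner product equals $\sin(\varphi_i-\varphi_j)$ within a block, $-\cos\varphi_i\cos\varphi_j$ for consecutive blocks, and $0$ otherwise. Set

$$g_j=2^{-10^j},\qquad K_j=10g_j^{-4},\qquad\varepsilon_n=g_{2^n}.\tag{10}$$

Note that $g_{j+1}=g_j^{10}$ and $\sum_{i\ge j}g_i\le2g_j$. With $Bx=(g_j\langle a_j,x\rangle)_{j\ge2}$, define

$$E=\{z\mid x\ge0,\ u=0\},\qquad G=\{z\mid u\ge Bx\}.\tag{11}$$

**Lemma 2.**

(i) *If $\kappa\in E^\circ\cup G^\circ$, then $\langle\kappa,W_j\rangle\le2g_{j+1}\|\kappa\|$ for all $j\ge2$.*

(ii) *Let $z=(y,x,0)$ and $P_Gz=(y,x',u')$. Then $\|R_n(x'-x)\|\le2\varepsilon_n\|z\|$ for all $n\ge1$. If $x_i\le0$ for $1\le i<m$, then $x_i'\le0$ for $1\le i<m$, and $x_m'\le x_m^+$.*

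**Proof.** Testing against $\pm\nu$, $\pm(0,x,Bx)$ and $(0,0,u)$ with $u\ge0$ shows that every element of $G^\circ$ has the form $(0,B^*\mu,-\mu)$ with $\mu\ge0$. Here $B^*\mu=\sum_ig_i\mu_ia_i$.

(i) If $\kappa\in E^\circ$, its $x$-part is nonpositive, so $\langle\kappa,W_j\rangle\le0$. If $\kappa\in G^\circ$, then (9) gives

$$\langle\kappa,W_j\rangle\le\sum_{i>j}g_i\mu_i\le2g_{j+1}\|\kappa\|.$$

(ii) Write $z-P_Gz=(0,B^*\mu,-\mu)$. Then $x'=x-B^*\mu$, $u'=\mu$ and $\|\mu\|\le\|z\|$. Since $R_na_j=0$ for $j<2^n$, the first assertion follows.

Orthogonality gives $\langle\mu,u'-Bx'\rangle=0$. Thus $\mu_j>0$ implies $g_j\langle a_j,x'\rangle=\mu_j>0$. Suppose that $x_i'>0$ and that either $i=1$ or $x'_{i-1}\le0$. For $j$ in block $i-1$ we have $\langle a_j,x'\rangle<0$, so $\mu_j=0$. For $j$ in block $i$, the $i$-th coordinate of $a_j$ is nonnegative. Hence $x_i'\le x_i$. Induction on $i=1,\dots,m$ completes the proof. □

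Next we define the constraint that stops the rotation. Fix $\rho\in(0,2)$ and a nonincreasing sequence $\{\eta_k\}\subset(0,1]$, which will be specified in each problem. Let $d_0=1$, and define $d_n>0$ by

$$d_n^2=(\rho/4)^n\,\varepsilon_{n+1}\,\eta_{L_n},\qquad L_n=K_{2^{n+1}},\quad n\ge1.\tag{12}$$

Then

$$d_{n+1}^2\le\frac\rho4d_n^2\quad(n\ge0),\qquad d_n^2\le g_{j+1}\eta_k\quad(j\text{ in block }n,\ k<K_j).\tag{13}$$

Let $Dx=(d_nx_n)_{n\ge1}$. The function $\psi(z)=(y^2+\|Dx^+\|^2)^{1/2}$ is convex and $1$-Lipschitz, and $\psi^2/2$ has the gradient $h(z)=(y,D^2x^+,0)$. For $0<\sigma<2$, put

$$\Phi_\sigma z=z-\sigma\frac{\psi(z)^2}{\|h(z)\|^2}h(z),\tag{14}$$

with $\Phi_\sigma z=z$ if $\psi(z)=0$. Thus $\Phi_1$ is the subgradient projection associated with $\psi$. Since $\langle h(z),z\rangle=\psi(z)^2$,

$$\|\Phi_\sigma z\|^2=\|z\|^2-\frac{2-\sigma}{\sigma}\|z-\Phi_\sigma z\|^2.\tag{15}$$

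The next lemma says that $\Phi_\sigma$ acts strongly on the first positive coordinate, however small its weight is, but hardly acts on distant coordinates when $|y|$ is not too small.

**Lemma 3.** *Let $z=(y,x,u)$, and write $x_0=y$.*

(i) *$\Phi_\sigma$ leaves $u$ unchanged, increases no $x_n$ with $n\ge1$, and preserves the condition $y=0$.*

(ii) *Let $y\ge0$, $m\ge0$ and $x_i\le0$ for $0\le i<m$. The $m$-th coordinate $x_m'$ of $\Phi_\sigma z$ satisfies $(x_m')^+\le(1-\sigma)^+x_m^+$. Moreover, $x_m'\le0$ if $\sigma\ge\rho/2$ and $x_m^+\le\sqrt\rho\,\psi(z)/2$.*

(iii) *Let $\tau>0$, $k<K_j$ and $|y|\ge\tau\eta_k$. If $\kappa$ is a nonnegative multiple of $h(z)$, then $\langle\kappa,W_j\rangle\le\tau^{-1}\|z\|\,\|\kappa\|\,g_{j+1}$.*

**Proof.** Part (i) is immediate from (14).

In (ii) we may assume that $x_m>0$. Then

$$x_m'=x_m\Big(1-\frac{\sigma d_m^2\psi(z)^2}{\|h(z)\|^2}\Big),\qquad\|h(z)\|^2=\sum_{i\ge m}d_i^4(x_i^+)^2\le d_m^2\psi(z)^2.$$

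This proves the first assertion. Under the additional hypotheses, (13) gives

$$\|h(z)\|^2\le d_m^4x_m^2+d_{m+1}^2\psi(z)^2\le\frac\rho2d_m^2\psi(z)^2,$$

so $x_m'\le0$.

For (iii), let $j$ lie in block $n$. Then $\langle h(z),W_j\rangle\le d_n^2\|z\|$ and $\|h(z)\|\ge\tau\eta_k$. Now apply (13). □

**Problem 1.** Given a summable sequence $\{\lambda_k\}\subset(0,1]$, take $\rho=1$ and $\eta_k=\prod_{i<k}(\lambda_i/2)$. Let $t=5$ and $C_i=\{z\mid c_i(z)\le0\}$, where

$$c_0(z)=y,\quad c_1(z)=\operatorname{dist}(z,E),\quad c_2(z)=-y,\quad c_3(z)=\operatorname{dist}(z,G),\quad c_4(z)=\psi(z).$$

Let $r=1$, $A=I$ and $Q=\mathcal H$, described by the function $q\equiv-1$.

We have $S=\{0\}$, and all the functions are convex and $1$-Lipschitz. Hence assumptions (A1)–(A3) of [6] hold. Since $f_k\equiv0$, the scheme (4) takes the following form for every step size rule.

---

**Algorithm 1** (The relaxed CQ algorithm on Problem 1)

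Let $p^k=z^k$ or $p^k=v^k$. Choose any $\xi^k\in\partial c_{[k]}(p^k)$, and compute

$$z^{k+1}=P_{H_k}(z^k+e^k),\qquad H_k=\{z\mid c_{[k]}(p^k)+\langle\xi^k,z-p^k\rangle\le0\}.\tag{16}$$

---

On Problem 1, the choice $p^k=z^k$ gives both algorithms of [6], together with their bounded perturbation and inertial versions. The choice $p^k=v^k$ gives the perturbed iteration of Definition 1. For $e^k=0$, Algorithm 1 is the cyclic subgradient projection method of Censor and Lent [19]. In all cases $0\in H_k$, so (6) holds with $c=1$.

**Theorem 1.** *Let $e^k=0$ in Algorithm 1. Then $z^k\to0$ for every $z^0\in\mathcal H$. More precisely,*

$$\|z^k\|\le\|R_nx^0\|+2n\varepsilon_n\|z^0\|\qquad(n\ge1,\ k\ge5n+2).\tag{17}$$

**Proof.** A cycle applies, in order, $y\mapsto\min\{y,0\}$, $P_E$, $y\mapsto y^+$, $P_G$ and $\Phi_1$. Here $P_E(y,x,u)=(y,x^+,0)$. Thus $\|z^k\|$ is nonincreasing, $y^k=0$ for $k\ge3$, and $P_G$ is always applied to a point with $u=0$.

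We claim that the coordinates $x_1,\dots,x_n$ of $z^{5n+2}\in E$ vanish. This is trivial for $n=0$. If it holds for $n$, these coordinates are nonpositive after $P_G$, by Lemma 2(ii). By Lemma 3 with $\sigma=1$, the coordinates $x_1,\dots,x_{n+1}$ are nonpositive after $\Phi_1$. The next application of $P_E$ makes them zero, which proves the claim.

Only $P_G$ can increase $\|R_nx^+\|$, and it does so by at most $2\varepsilon_n\|z^0\|$. It is applied $n$ times before $z^{5n+2}$ is reached. Since $\|z^{5n+2}\|=\|R_n(x^{5n+2})^+\|$ for $n\ge1$, we obtain (17). □

We now turn to the self-adaptive step size.

**Problem 2.** Given $\rho\in(0,2)$, take $\eta_k=\exp(-\ln^2(k+1))$. Let $t=2$, $r=1$, and

$$C_0=E\cap\{y\ge0\},\qquad C_1=G\cap\{y\ge0\},$$

$$Az=(y,Dx),\qquad Q=\{0\}\times\{x\in\ell^2\mid x\le0\}.$$

Again $S=\{0\}$. The function $f$ in (2) equals $\psi^2/2$, so the gradient step with step size (3) is $\Phi_{\rho_k/2}$.

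---

**Algorithm 2** (The self-adaptive CQ algorithm with exact projections on Problem 2)

Choose $\rho_k\in[\rho,4-\rho]$, and compute

$$z^{k+1}=P_{C_{[k]}}\Phi_{\rho_k/2}(z^k+e^k).\tag{18}$$

---

The projections in (18) consist of $P_E$ or $P_G$, followed by $y\mapsto y^+$.

**Theorem 2.** *Let $e^k=0$ in Algorithm 2. Then $z^k\to0$ for every $z^0\in\mathcal H$.*

**Proof.** By (15), $\|z^k\|$ decreases to some $\omega\ge0$. Suppose that $\omega>0$. Let $l_n$ be the least nonnegative integer such that

$$(1-\rho/2)^{l_n}\|z^0\|\le\sqrt\rho\,d_n\omega/4,$$

and put $N_n=2+(n+1)(l_n+2)$. With $s=10^{2^n}$, we have $\varepsilon_n=2^{-s}$ and $\varepsilon_{n+1}=2^{-s^2}$. So (12) gives $\ln(1/d_n)=O(s^4)$, and $N_n\varepsilon_n=O(s^52^{-s})\to0$. Fix $n$ such that

$$\|R_nx^0\|+2N_n\varepsilon_n\|z^0\|\le\omega/2.$$

For odd $k$ we have $z^k\in C_0$, so $P_G$ is only applied to points with $u=0$. By Lemmas 2(ii) and 3(i), $\|R_n(x^k)^+\|\le\omega/2$ for $k\le N_n$. Write $x_0^k=y^k$. For odd $k\le N_n$, the vector $(x_0^k,\dots,x_n^k)$ is therefore nonnegative and has norm at least $\omega/2$. In particular, $\psi(z^k)\ge d_n\omega/2$ for these $k$.

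Put $k_m=1+m(l_n+2)$. We show by induction on $m\le n+1$ that $x_i^k\le0$ whenever $0\le i<m$ and $k\ge k_m$. For $m=0$ there is nothing to prove.

Assume the assertion for some $m\le n$, and recall that $y^k\ge0$ for $k\ge1$. By Lemmas 2(ii) and 3(ii),

$$(x_m^{k+1})^+\le(1-\rho/2)(x_m^k)^+,\qquad k\ge k_m.$$

Let $k$ be the odd number among $k_m+l_n$ and $k_m+l_n+1$. Then

$$(x_m^k)^+\le\sqrt\rho\,d_n\omega/4\le\sqrt\rho\,\psi(z^k)/2.$$

The same two lemmas give $x_m^{k+1}\le0$, and this coordinate stays nonpositive afterwards. This completes the induction.

Since $k_{n+1}=N_n-1$, there is an odd $k\le N_n$ for which $x_0^k,\dots,x_n^k$ are all nonpositive. This contradicts the fact that they form a nonzero nonnegative vector. □

**Remark 1.** By Theorems 1 and 2, the exact iterations converge in norm when started from any point at any index. Their operators are strongly quasi-nonexpansive. They are also continuous: for $\Phi_\sigma$, continuity follows from (14) where $\psi>0$, and from quasi-nonexpansiveness where $\psi=0$. Thus nonexpansiveness is the only hypothesis of the theorem of [7] that fails. In Problem 1, four of the five operators are metric projections.

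## 4. The Failure of Bounded Perturbation Resilience

### 4.1. Perturbations in a Fixed Direction

The following lemma isolates the rotation argument. It does not use nonexpansiveness, and it allows inertial terms.

**Lemma 4.** *Let $M\ge0$ and $\theta_k\in[0,1]$. Suppose that a sequence $\{z^k\}\subset\mathcal H$ has the following properties:*

(a) *$\sum_k\|z^{k+1}-z^k\|^2\le M^2$;*

(b) *any five consecutive indices include an index $k$ with $\operatorname{dist}(z^k,E)\le\|z^{k+1}-z^k\|$, and the same holds for $G$;*

(c) *$\langle x^{k+1}-x^k,w_j\rangle\ge\theta_k\langle x^k-x^{k-1},w_j\rangle-Mg_{j+1}$ for $j\ge2$ and $0\le k<K_j$.*

*Then, for every $N\ge3$,*

$$\limsup_{k\to\infty}\|z^k\|\ge(1-3\cdot2^{-N})\,x_N^0-21M\varepsilon_N.\tag{19}$$

**Proof.** We may assume that $x_N^0\ge0$. Since $x^{-1}=x^0$, property (c) and induction give $\langle x^{k+1}-x^k,w_j\rangle\ge-(k+1)Mg_{j+1}$ for $k<K_j$. As $K_j^2g_{j+1}=100g_j^2\le g_j$, it follows that

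$$\langle x^l,w_j\rangle\ge\langle x^k,w_j\rangle-Mg_j,\qquad0\le k\le l\le K_j.\tag{20}$$

Divide the integers in $[K_j/2,K_j)$ into $g_j^{-4}$ groups of five consecutive indices. By (a), the sum of $\|z^{k+1}-z^k\|^2$ over some group is at most $M^2g_j^4$. Let $k_j$ be the first index of that group. By (b) and the Cauchy–Schwarz inequality, $z^{k_j}$ lies within $3Mg_j^2$ of both $E$ and $G$.

Closeness to $E$ gives $|u_j^{k_j}|\le3Mg_j^2$. The functional $z\mapsto g_j\langle a_j,x\rangle-u_j$ has norm at most $2$ and is nonpositive on $G$, so its value at $z^{k_j}$ is at most $6Mg_j^2$. Consequently,

$$\langle a_j,x^{k_j}\rangle\le9Mg_j.\tag{21}$$

Put $s_j=\langle x^{k_j},w_j\rangle$. Since $k_j<k_{j+1}<K_{j+1}$, relations (20), (9) and (21) yield

$$s_{j+1}\ge\langle x^{k_j},w_{j+1}\rangle-Mg_{j+1}\ge s_j\cos\delta_j-10Mg_j.$$

Also, (20) gives $s_{2^N}\ge x_N^0-M\varepsilon_N$. Finally, $\sum_{j\ge2^N}g_j\le2\varepsilon_N$ and

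$$\prod_{j\ge2^N}\cos\delta_j\ge1-\frac12\sum_{j\ge2^N}\delta_j^2=1-\frac{\pi^2}{4}2^{-N}\ge1-3\cdot2^{-N}.$$

Hence every $s_j$ with $j\ge2^N$ is at least the right-hand side of (19). Since $\|z^{k_j}\|\ge s_j$ and $k_j\to\infty$, the proof is complete. □

**Corollary 1.** *Suppose that an iteration satisfies (a)–(c) for all $z^0$ outside a hyperplane $\{y=y_*\}$, with $M$ a continuous function of $(\|z^0\|,y^0)$. Then $\limsup_k\|z^k\|>0$ for all $z^0$ in an open dense set $\Omega$. This set contains every $z^0$ with $y^0\ne y_*$ and $\sup_Nx_N^0/\varepsilon_N=\infty$.*

**Proof.** Take

$$\Omega=\bigcup_{N\ge3}\{z^0\mid y^0\ne y_*,\ x_N^0>42M\varepsilon_N\}.$$

This set is open and contains the stated points. On it, (19) gives $\limsup_k\|z^k\|>0$. If $y^0\ne y_*$ and $s>0$, then $M$ is bounded on the points $z^0+s(0,b_N,0)$, $N\ge3$. Since $x_N^0\to0$ and $\varepsilon_N\to0$, these points lie in $\Omega$ for large $N$. Hence $\Omega$ is dense. □

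**Theorem 3.** *Let $\{\lambda_k\}\subset(0,1]$ be any summable sequence, and consider the corresponding Problem 1. Let $e^k=\lambda_k\nu$ in Algorithm 1. Then $z^k\rightharpoonup0$ for every $z^0$. However, for all $z^0$ in an open dense set and all choices of $p^k$ and $\xi^k$, the sequence $\{z^k\}$ does not converge in norm.*

**Proof.** By Lemma 1(i), the bounds (7) hold.

*Step 1: weak convergence.* Since $z^{k+1}\in H_k$ and $\|\xi^k\|\le1$,

$$c_{[k]}(p^k)\le\|z^{k+1}-p^k\|.\tag{22}$$

Both $e^k$ and $z^{k+1}-z^k$ tend to $0$. The functions $c_i$ are Lipschitz and the control is cyclic, so $\limsup_kc_i(z^k)\le0$ for each $i$. By weak lower semicontinuity, every weak cluster point lies in $S=\{0\}$. Hence $z^k\rightharpoonup0$.

*Step 2: property (b).* Let $[k]=1$. If $p^k=z^k$, the required inequality for $E$ is (22). If $p^k=v^k$, it holds because $z^{k+1}=P_Ev^k\in E$. The same argument applies to $G$ when $[k]=3$.

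*Step 3: a lower bound for $y$.* Let $[k]=4$. Then $y^{k-1}\ge0$. Since $\xi^{k-1}\in G^\circ$ has no $y$-component, $y^k=y^{k-1}+\lambda_{k-1}\ge\eta_k$. Thus, with $\tau=1$,

$$\langle p^k,\nu\rangle\ge\tau\eta_k\qquad\text{whenever }[k]=4.\tag{23}$$

*Step 4: property (c).* The vector $\kappa^k=v^k-z^{k+1}$ is a nonnegative multiple of $\xi^k$, and $\|\kappa^k\|\le M_0$ by (6). There are three cases.

- If $[k]\in\{0,2\}$, then $\langle\kappa^k,W_j\rangle=0$.
- If $[k]\in\{1,3\}$, then Lemma 2(i) applies.
- If $[k]=4$, then $\psi(p^k)>0$ by (23). So $\xi^k=h(p^k)/\psi(p^k)$, and Lemma 3(iii) applies.

In all cases,

$$\langle v^k-z^{k+1},W_j\rangle\le Mg_{j+1}\quad(k<K_j),\qquad M=2M_0+M_0^2/\tau.\tag{24}$$

The $x$-part of $e^k$ is zero, so (24) is property (c) with $\theta_k=0$. Property (a) follows from (7).

By Corollary 1, $\|z^k\|\not\to0$ on an open dense set of initial points. Since the weak limit is $0$, these sequences do not converge in norm. □

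**Theorem 4.** *Let $e^k=\lambda_k\nu$ in Algorithm 2, where $\sum_k\lambda_k<\infty$ and*

$$\tau_0:=\inf_k\lambda_k\exp(\ln^2(k+1))>0.$$

*For example, one may take $\lambda_k=\delta(k+1)^{-p}$ with any $\delta>0$ and $p>1$. Then $z^k\rightharpoonup0$ for every $z^0$. However, for all $z^0$ in an open dense set, $\{z^k\}$ does not converge in norm.*

**Proof.** Put $\tilde v^k=\Phi_{\rho_k/2}v^k$. By (15) and the firm nonexpansiveness of projections,

$$\|z^{k+1}\|^2\le\|v^k\|^2-\frac\rho4\|v^k-\tilde v^k\|^2-\|z^{k+1}-\tilde v^k\|^2.\tag{25}$$

So (6) holds with $c=\rho/8$, and Lemma 1(i) gives (7).

In particular, $z^{k+1}-v^k\to0$, and (25) then gives $v^k-\tilde v^k\to0$. Since $\|h\|\le\psi$, we have $\|v^k-\tilde v^k\|\ge\rho\,\psi(v^k)/2$. Thus $\psi(z^k)\to0$. Together with $z^{k+1}\in C_{[k]}$ and $z^{k+1}-z^k\to0$, this shows that all weak cluster points lie in $S$. Hence $z^k\rightharpoonup0$.

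Property (b) holds because $z^{k+1}\in C_{[k]}$. To verify (c), let $y^0\ne-\lambda_0$ and put $\tau=\min\{\tau_0,|y^0+\lambda_0|\}$. Since $y^k\ge0$ for $k\ge1$, we have $|\langle v^k,\nu\rangle|\ge\tau\eta_k$ for all $k$.

For $k<K_j$, apply Lemma 3(iii) to $v^k-\tilde v^k$, which has norm at most $2M_0$. Apply Lemma 2(i) to $\tilde v^k-P_E\tilde v^k$ or $\tilde v^k-P_G\tilde v^k$, which has norm at most $M_0$. The map $y\mapsto y^+$ does not affect $x$. We obtain

$$\langle x^{k+1}-x^k,w_j\rangle\ge-Mg_{j+1},\qquad M=2M_0+2M_0^2/\tau.$$

Thus (a)–(c) hold with $\theta_k=0$, and Corollary 1 applies. □

By Theorems 1–4, neither algorithm is bounded perturbation resilient in norm.

**Remark 2.** The failure is generic in the initial point, but not in the perturbation. Fix $z^0$, and let $z^{k+1}=T_k(z^k+e^k)$, where $T_k$ are the operators of either algorithm. The quantities $\|z^k\|+\sum_{i\ge k}\|e^i\|$ are nonincreasing in $k$ and continuous in $e\in\ell^1(\mathcal H)$. So the perturbations for which they tend to $0$ form a $G_\delta$ set. By Remark 1, this set contains all finitely supported sequences and is therefore dense.

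### 4.2. Inertial Perturbations

Inertial terms are generated by the algorithm itself, so one might expect them to be harmless. The next theorem shows that they are not. It also covers the constant coefficient $1/4$ used in the experiments of [6].

**Theorem 5.** *Let $\{\lambda_k\}\subset(0,1]$ be any summable sequence, and consider the corresponding Problem 1. In Algorithm 1, let $z^{-1}=z^0$ and $e^k=\theta_k(z^k-z^{k-1})$, where either*

(i) *$\theta_k$ is given by (5), or*

(ii) *$\theta_k\equiv\theta\in(0,1/3)$.*

*Then $z^k\rightharpoonup0$ for every $z^0$. However, for all $z^0$ in an open dense set and all choices of $p^k$ and $\xi^k$, the sequence $\{z^k\}$ does not converge in norm. This set contains every $z^0$ with $y^0\ne0$ and $\sup_Nx_N^0/\varepsilon_N=\infty$.*

**Proof.** In case (i) we have $\|e^k\|\le\lambda_k$. So Lemma 1 gives (7) in both cases, and $e^k\to0$. Steps 1 and 2 of the proof of Theorem 3 apply without change. The main task is to prove (23) when $y^0\ne0$.

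Put $\hat y^k=y^k+\theta_k(y^k-y^{k-1})$. Then

$$y^{k+1}=\begin{cases}\min\{\hat y^k,0\},&[k]=0,\\ \hat y^k,&[k]\in\{1,3\},\\ \max\{\hat y^k,0\},&[k]=2.\end{cases}$$

Let $[k]=0$ and suppose that $y^{k-1}>0$. Whatever the value of $y^k$, we claim that

$$y^{k+1}-y^k\le-\tfrac12\theta_ky^{k-1}.$$

If $y^k\ge y^{k-1}/2$, this follows from $y^{k+1}\le0$ and $\theta_k\le1$. Otherwise it follows from $y^{k+1}\le\hat y^k$.

Consequently, $y^{k+2}\le y^{k+1}\le0$ and $y^{k+2}\le-\frac12\theta_k\theta_{k+1}y^{k-1}$. Hence $\hat y^{k+2}\le0$, and

$$y^{k+3}=0,\qquad y^{k+4}=-\theta_{k+3}\,y^{k+2}\ge\tfrac12\theta_k\theta_{k+1}\theta_{k+3}\,y^{k-1}.\tag{26}$$

If $y^0>0$, then (26) applies from $k=0$ on. If $y^0<0$, then $y^1=y^2=y^0$, $y^3=0$ and $y^4=\theta_3|y^0|$, and (26) applies from $k=5$ on. In either case, for $[k]=4$ we have $y^{k-1}=0$ and

$$\langle p^k,\nu\rangle\ge y^k\ge|y^0|\prod_{i<k}\frac{\theta_i}{2}.$$

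In case (i), the inequality $\max\{1,s\}\le\exp(s^2/2)$ and (7) give (23) with $\tau=|y^0|\exp(-M_0^2/2)$. In case (ii), (23) holds with $\tau=|y^0|\prod_{i\ge0}\min\{1,\theta/\lambda_i\}$. This number is positive because $\lambda_i\to0$.

Step 4 of the proof of Theorem 3 now gives (24). The $x$-part of $e^k$ is $\theta_k(x^k-x^{k-1})$, so (24) is exactly property (c). Corollary 1 with $y_*=0$ completes the proof. □

**Remark 3.** Take $z^0=(1,(2^{-n})_{n\ge1},0)$. By (17), the exact iterates converge linearly: $\|z^k\|\le2^{1-n}$ for $n\ge1$ and $k\ge5n+2$. By Theorem 5, the inertial iterates from the same point do not converge in norm at all.

## 5. An Example in the Plane

In finite dimensions, weak and norm convergence coincide, and the mechanism above appears as a delay.

**Example 1.** Let $z=(y,x)\in\mathbf R^2$, $N\ge4$ and $d=16^{-N}$. Use the iteration (16) with $t=5$, $p^k=z^k$ and

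$$c_0=y,\qquad c_1=c_3\equiv-1,\qquad c_2=-y,\qquad c_4=\big(y^2+d^2(x^+)^2\big)^{1/2}.$$

The solution set is $S=\{(0,x)\mid x\le0\}$. Without perturbations, $z^5=(0,\min\{x^0,0\})$. So the problem is solved in five steps from every initial point, for every $N$.

Now take $\theta_k\equiv1/4$ and $z^{-1}=z^0=(1,1)$. Lemma 1(ii) gives $\|z^k\|\le\sqrt2$, and hence $\|v^k\|\le\frac32\sqrt2$. The proof of (26) applies and gives $y^{5i-1}\ge128^{-i}$ for $i\ge1$.

Only the projections at the indices $k=5i-1$ affect $x$. The $i$-th of them decreases $x$ by at most

$$\|v^k\|\,\frac{d^2\|z^k\|}{y^k}\le3d^2\,128^i.$$

The inertial terms multiply the total effect of each decrease by at most $\sum_{m\ge0}4^{-m}=4/3$. Therefore, for all $k\le5N$,

$$x^k\ge1-4d^2\sum_{i=1}^N128^i\ge1-5\cdot2^{-N}>\frac12.$$

Thus the inertial iterates stay at distance more than $1/2$ from $S$ for at least $5N$ steps.

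## 6. Conclusions

For nonexpansive iterations, norm convergence of all exact orbits is inherited by all orbits with summable errors. We have shown that relaxed projections and the self-adaptive step size can each destroy this property for the MSSFP, even when the solution is unique and the iteration operators are continuous. For the relaxed algorithms, inertial terms are enough to cause the failure. No positive summable sequence of coefficients in $(0,1]$, fixed in advance, is safe for all problems.

Our examples use $t=5$ with an inactive split constraint, and $t=2$ with an active one. We do not know whether the same failure can occur when $t=r=1$.
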